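\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Koz}{\mathsf{Koz}}
\newcommand{\KozC}{\mathsf{Koz}^{\mathsf c}}
\newcommand{\Act}{\mathsf{Act}}
\newcommand{\Fun}{\mathsf{Fun}}
\newcommand{\Win}{\mathsf{Win}}
\newcommand{\tp}{\mathsf{tp}}
\newcommand{\dn}{\mathord{\sim}}
\newcommand{\dm}[1]{\langle #1\rangle}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\bA}{\mathbb A}
\newcommand{\bB}{\mathbb B}
\newcommand{\bS}{\mathbb S}
\newcommand{\cF}{\mathcal F}

\title{The Laws of Positive Contexts:\\ Uniform Completeness of Kozen's Axiomatisation with a Locality Axiom}
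\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{law} of the modal $\mu$-calculus is a schema, with variables for positive contexts, all of whose instances are valid. Walukiewicz's theorem gives each instance its own derivation in Kozen's axiomatisation. We prove that every law has a single derivation in which the contexts remain variables. With finitely many actions, the only assumption needed about contexts is a locality axiom; with infinitely many, the monotonicity rule suffices. The theorem holds over Kripke models, over linear time and over infinite trees of fixed degree.

For finitely many actions it follows that Kozen's system simulates every finite system of schematic rules that preserve global truth in each model, with linearly many lines and quadratically many distinct subformulas. The proof takes Walukiewicz's theorem as given. Its main step rebuilds a finite model around a definable set of worlds that are interchangeable in a given parity game. In contrast, the laws of the linear-time $\mu$-calculus with past operators are not recursively enumerable.
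\end{abstract}

\noindent\textbf{Keywords:} modal $\mu$-calculus, Kozen's axiomatisation, positive contexts, schematic completeness, Frege systems, parity games.

\section{Introduction}

\subsection{Background}

Kozen's axiomatisation $\Koz$ of the modal $\mu$-calculus~\cite{Kozen83} rests on two principles. Written with a variable $c$ for a positive context, they are
\[
c(\mu x.c(x))\to\mu x.c(x)\quad(\mathrm{Prefix}),\qquad
\frac{c(p)\to p}{\mu x.c(x)\to p}\quad(\mathrm{Ind}).
\]
Many general facts about fixpoints have the same schematic form. If $\Box^*$ and $\Diamond^*$ quantify over the reachable worlds, then the following are valid for all positive contexts:
\begin{gather*}
\mu x.c(x,x)\leftrightarrow\mu x.\mu y.c(x,y),\qquad
(\mu y.\Box y)\land\nu x.g(x)\to\mu x.g(x)\quad(g\text{ guarded}),\\
\Diamond^*\Box^*\bigl(c(\Box^*c(\top))\to\nu x.c(\Box^*x)\bigr).
\end{gather*}
(For the last, consider a final cluster of a finite model.) We call such schemata \emph{laws}.

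Walukiewicz~\cite{Wal00} proved that $\Koz$ derives every valid formula. For propositional or basic modal logic, a completeness theorem also accounts for the laws, because a schema is just a formula and its derivation can be substituted into. For the $\mu$-calculus it does not. Walukiewicz's derivation of an instance converts the subformulas of the chosen contexts to disjunctive normal form, so different instances of one law receive unrelated derivations.

In a recent reconstruction of that proof, Tamura~\cite{Tamura26} isolates a step that applies to a whole class of contexts: under suitable syntactic hypotheses, tableau consequence from $B$ to $C$ lifts to tableau consequence from $A(B)$ to $A(C)$. This suggests a question about the axiomatisation itself. \emph{If a statement holds for all positive contexts, can it be derived without looking inside them?}

We show that it can. With finitely many actions, all that one needs to know about a context is
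\[
\Box^*(p\to q)\land c(p)\to c(q)\quad(\mathrm{Loc}),
\]
in the evident version for several, possibly guarded, arguments. With infinitely many actions the monotonicity rule is enough. We write $\KozC$ for the resulting calculus.

\subsection{The reduction}

We interpret context variables by arbitrary monotone operators on sets of worlds. An operator is \emph{local} if its value at a world depends only on the worlds reachable from it. For a finite set $\Sigma$ of schemata, a finite model is \emph{$\Sigma$-local} if this is true up to agreement on $\Sigma$. The argument has six parts.
\begin{enumerate}[(a)]
\item Every law is derivable in $\KozC$. \hfill(Theorem~\ref{thm:main})
\item On a finite model, every local operator is defined by a context. \hfill(Lemma~\ref{lem:define})
\item A consistent schema has a finite model. With finitely many actions, it has a $\Sigma$-local one for every $\Sigma$. \hfill(Theorem~\ref{thm:finite})
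\item With finitely many actions, each schema has a set $\Sigma$ for which a $\Sigma$-local model can be replaced by a finite local one. \hfill(Theorem~\ref{thm:local})
\item A non-empty definable set has a \emph{homogeneous} subset, defined by one of finitely many schemata that are independent of the model. \hfill(Lemma~\ref{lem:hom})
\item Edges can be redirected to equivalent worlds if every path that uses infinitely many redirected edges meets a homogeneous set infinitely often. \hfill(Lemma~\ref{lem:rewire})
\end{enumerate}
Claims (b)--(d) give (a), and (d) is proved from (e) and (f). The obstacle in (d) is the one that defeats filtration: redirecting an edge to an equivalent world can close a cycle that a least fixpoint forbids. Cycles closed through a homogeneous set do no such harm.

\subsection{Related work}

Other proofs of Walukiewicz's theorem appear in~\cite{ESV18,ALM}, and the linear-time case is due to Kaivola~\cite{Kaivola}. These results concern individual formulas.

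Two earlier completeness theorems allow uninterpreted monotone operators. \'Esik~\cite{Esik} showed that Park induction proves all identities of least fixpoints, in a language without greatest fixpoints, negation or modalities. Enqvist, Seifan and Venema~\cite{ESV19} proved completeness for the monotone $\mu$-calculus. Our theorem for infinitely many actions is close to the latter, with polyadic operators and normal modalities added, although the proof is different. The main new case is that of finitely many actions, where the operators are tied to the reachability relation.

Schemata with context variables were studied by Esparza and Rubio~\cite{ER}, who call them contextual formulas. They consider the decision problem rather than axiomatisation, and the validity of $(\mathrm{Loc})$ is their monotonicity lemma. We do not use their reduction to a canonical context (see Remark~\ref{rem:ER}).

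Three ingredients of our proof are borrowed. The simulation of a monotone modality by two normal ones is classical~\cite{KW}. Our treatment of two-valued operators under fixpoints is an algebraic form of the separation argument in~\cite{TamuraHybrid}. Summarising part of a play by its final state and largest priority is familiar from pushdown games~\cite{Wal01}.

\subsection{Contributions}

\paragraph{Uniform completeness.}
Theorem~\ref{thm:main} axiomatises the laws of the $\mu$-calculus. Context variables may have any arity, may be nested, and may have bound variables in their arguments. The theorem also shows that a law stays true on every model when contexts are replaced by arbitrary local monotone operators, definable or not.

\paragraph{A Reckhow theorem.}
All Frege systems for propositional logic simulate one another polynomially~\cite{CR}, because each derives the rules of the others schematically. We supply this step for the $\mu$-calculus with finitely many actions. Every schematic rule that preserves global truth in each model is derivable in $\KozC$ (Corollary~\ref{cor:rules}). Hence, when repeated subformulas are shared, no finite set of such rules shortens $\Koz$-derivations more than polynomially (Theorem~\ref{thm:sim}).

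\paragraph{A limit.}
Decidability of a logic does not guarantee a result of this kind. Uniform completeness holds for linear time, but once past operators are added no effective calculus derives exactly the laws (Theorem~\ref{thm:past}).

\paragraph{Reading guide and sources.}
We quote Walukiewicz's theorem with the finite model property (Theorem~\ref{thm:wal}), and the correspondence between fixpoints and parity games (Theorem~\ref{thm:games}). Section~\ref{sec:algebra} proves (c). Section~\ref{sec:main} derives (a) and its consequences. Section~\ref{sec:local}, which is independent of Section~\ref{sec:algebra}, proves (d)--(f). Section~\ref{sec:past} treats past operators.

\section{Preliminaries}

\subsection{Schemata and laws}

Fix countably many propositional letters, a non-empty countable set $\Act$ of actions, and a subset $\Fun\subseteq\Act$. A \emph{Kripke model} is a structure $(S,(R_a)_{a\in\Act},\lambda)$, with $\lambda$ a valuation, in which $R_a$ is a total function for each $a\in\Fun$. We put $R:=\bigcup_aR_a$. The choice $\Fun=\emptyset$ gives the modal $\mu$-calculus. If $\Fun=\Act$ has $k$ elements then, by unravelling, validity means validity over the infinite $k$-ary tree; for $k=1$ this is linear time.

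\begin{definition}[Schemata]
Each \emph{context variable} $c$ has an arity $n\ge1$ and, for each place $i\le n$, a mark $\rho(c,i)\in\{*,+\}$. Places marked $+$ are \emph{guarded}. \emph{Schemata} are given by
\[
\varphi::=\top\mid\bot\mid p\mid\neg p\mid\varphi\lor\varphi\mid\varphi\land\varphi\mid\dm a\varphi\mid[a]\varphi\mid c(\vec\varphi)\mid\bar c(\vec\varphi)\mid\mu x.\varphi\mid\nu x.\varphi,
\]
where a bound letter $x$ must be \emph{positive}, that is, $\neg x$ does not occur in its scope. A \emph{formula} is a schema without context variables.
\end{definition}

We identify schemata that differ in the names of bound letters, and all substitutions avoid capture. The De Morgan negation $\dn\varphi$ is defined as usual, with $\dn c(\vec\varphi):=\bar c(\dn\vec\varphi)$ and $\dn\bar c(\vec\varphi):=c(\dn\vec\varphi)$. We write $\varphi\to\psi$ for $\dn\varphi\lor\psi$. For finite $\Act$ put
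\[
\Box\varphi:=\textstyle\bigwedge_a[a]\varphi,\qquad\Box^*\varphi:=\nu z.(\varphi\land\Box z),\qquad\Box^+\varphi:=\Box\Box^*\varphi,\qquad\Diamond^*\varphi:=\dn\Box^*\dn\varphi.
\]

\begin{definition}[Instances and laws]
A \emph{context for $c$} is a formula $A(X_1,\dots,X_n)$, possibly with further free letters, in which every $X_i$ is positive and occurs only under modalities if place $i$ is guarded. An \emph{instance} of a schema is obtained by choosing a context $A_c$ for each $c$ and replacing, from the inside out, $c(\vec\varphi)$ by $A_c(\vec\varphi)$ and $\bar c(\vec\varphi)$ by $\dn A_c(\dn\vec\varphi)$. A \emph{law} is a schema all of whose instances are valid.
\end{definition}

Contexts that are not positive are covered too, since they can be written as $c(\varphi,\dn\varphi)$.

\subsection{Operator models}

An \emph{operator model} $\bS$ is a Kripke model with a monotone map $c^{\bS}:\mathcal P(S)^n\to\mathcal P(S)$ for each $n$-ary $c$. The symbol $\bar c$ denotes the Boolean dual of this map, and $\sem\varphi\subseteq S$ is defined as usual. We say that $\varphi$ is \emph{true} in $\bS$ if $\sem\varphi=S$, and \emph{satisfied} if $\sem\varphi\neq\emptyset$.

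Relations $T_{c,i}\subseteq S\times S$ are \emph{supports} for $\bS$ if, for all $c$, $w$ and $\vec Z$,
\[
w\in c^{\bS}(Z_1,\dots,Z_n)\iff w\in c^{\bS}\bigl(Z_1\cap T_{c,1}(w),\dots,Z_n\cap T_{c,n}(w)\bigr).
\]
The same then holds for $\bar c$, and larger relations are again supports. If $S_0\subseteq S$ is closed under $R$ and the supports, restricting the model to $S_0$ preserves truth at its worlds. Indeed, $Z\mapsto Z\cap S_0$ commutes with every connective and with arbitrary unions and intersections.

\begin{definition}[Local and $\Sigma$-local models]
An operator model is \emph{local} if the relations $R^{\rho(c,i)}$ are supports, where $R^*$ and $R^+$ are the reflexive--transitive and transitive closures of $R$.

For a finite set $\Sigma$ of schemata, write $v\equiv_\Sigma v'$ if $v$ and $v'$ satisfy the same members of $\Sigma$. A \emph{$\Sigma$-local model} is a finite operator model with supports $T_{c,i}$ such that, for $U:=(R\cup\bigcup_{c,i}T_{c,i})^*$ and every world $w$:
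\begin{description}
\item[(L1)] each $v\in U(w)$ is $\equiv_\Sigma$-equivalent to a world of $R^*(w)$;
\item[(L2)] if place $i$ of $c$ is guarded, each $v\in T_{c,i}(w)$ is $\equiv_\Sigma$-equivalent to a world of $R^+(w)$.
\end{description}
\end{definition}

\begin{lemma}[Contexts and local operators; Claim (b)]\label{lem:define}
A schema that is true in all local models is a law. A law is true in all finite local models.
\end{lemma}

\begin{proof}
The evaluation game for a context, started at $w$, reaches an occurrence of $X_i$ only at worlds of $R^*(w)$, and only at worlds of $R^+(w)$ if that occurrence is under a modality. So contexts define local operators, which proves the first statement.

Now let $\bS$ be finite and local. Name each world $v$ by a fresh letter $n_v$, and put $n_Z:=\bigvee_{v\in Z}n_v$. If $\Act$ is infinite, define $\Box$ using finitely many actions whose relations cover $R$. Let
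\[
A_c(\vec X):=\bigvee_{\vec Z}\ \bigvee_{w\in c^{\bS}(\vec Z)}\Bigl(n_w\land\bigwedge_i\Box^{\rho(c,i)}(n_{Z_i}\to X_i)\Bigr).
\]
This context holds of sets $\vec Y$ at $w$ iff there is $\vec Z$ with $w\in c^{\bS}(\vec Z)$ and $Z_i\cap R^{\rho(c,i)}(w)\subseteq Y_i$ for all $i$. By locality and monotonicity, that is equivalent to $w\in c^{\bS}(\vec Y)$. Thus a schema has the same value in $\bS$ as its instance under the $A_c$.
\end{proof}

\subsection{The calculus}

Derivations are finite sequences. The system $\Koz$ has finitely many axiom schemes for classical propositional logic with $\dn$ as negation, modus ponens, the axiom $\mathsf K$ and necessitation for each $[a]$, the axiom $\dm a\varphi\leftrightarrow[a]\varphi$ for $a\in\Fun$, and
\[
\alpha(\mu x.\alpha(x))\to\mu x.\alpha(x)\quad(\mathrm{Prefix}),\qquad
\frac{\alpha(\beta)\to\beta}{\mu x.\alpha(x)\to\beta}\quad(\mathrm{Ind}).
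\]
The dual principles for $\nu$ follow by contraposition.

\begin{definition}[The calculus $\KozC$]
$\KozC$ has the axioms and rules of $\Koz$, applied to schemata. If $\Act$ is finite, it also has the axiom
\[
\bigwedge_i\Box^{\rho(c,i)}(\varphi_i\to\psi_i)\land c(\vec\varphi)\to c(\vec\psi)\quad(\mathrm{Loc}).
\]
If $\Act$ is infinite, it has instead the rule $(\mathrm{Mon})$: from $\varphi_i\to\psi_i$ for all $i$, infer $c(\vec\varphi)\to c(\vec\psi)$. A schema $\varphi$ is \emph{consistent} if $\KozC\nvdash\dn\varphi$.
\end{definition}

In any local model the axioms are true and the rules preserve truth. The rule $(\mathrm{Mon})$ is derivable from $(\mathrm{Loc})$, and the usual induction extends it from $c$ to every schema that is positive in its arguments.

For finite $\Act$, $(\mathrm{Mon})$ cannot replace $(\mathrm{Loc})$. The rule is sound in every operator model, whereas the axiom fails on two worlds if each $R_a$ is the identity and $c$ exchanges the worlds.

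\begin{theorem}[Walukiewicz~\cite{Wal00}, Kozen~\cite{Kozen88}]\label{thm:wal}
Over finitely many actions, none required to be functional, every formula $\chi$ with $\Koz\nvdash\dn\chi$ is satisfied in a finite Kripke model.
\end{theorem}

\subsection{Automata and games}

An \emph{automaton} has a finite set $Q$ of states, priorities $\Omega:Q\to\{0,\dots,d\}$, and for each $q$ a clause $o_q(q_1,\dots,q_n)$. Here $n\ge0$, the $q_i$ are states, and $o_q(X_1,\dots,X_n)$ is a schema in which the $X_i$ are positive. The automaton is \emph{simple} if each $o_q$ is $\top$, $\bot$, a literal, $X_1$, or one of $\lor,\land,\dm a,[a],c,\bar c$ applied to $X_1,\dots,X_n$.

On an operator model $\bS$ it determines a game $G$ between $\exists$ and $\forall$. A \emph{round} starts at a position $(w,q)$. Player $\exists$ chooses sets $\vec Z$ with $w\in o_q^{\bS}(\vec Z)$, then $\forall$ chooses $i$ and $v\in Z_i$, and the round ends at $(v,q_i)$. A player who cannot move loses. An infinite play is won by $\exists$ if the largest priority seen infinitely often is even. A state $q$ \emph{defines} the set of $w$ such that $\exists$ wins from $(w,q)$.

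\begin{theorem}[Fixpoints and parity games~\cite{EJ,AN,BKMP}]\label{thm:games}
\begin{enumerate}
\item In a parity game, $\exists$ has a positional strategy that wins from every position of her winning region.
\item For each state of an automaton there is a schema that defines the same set in every operator model.
\item For each schema there is a simple automaton with a state that defines the same set in every operator model. It can be chosen so that every state has a companion defining the complementary set.
\end{enumerate}
\end{theorem}

Items (2) and (3) are the game characterisation of systems of monotone fixpoint equations on a powerset lattice, together with the usual translations between such systems and nested fixpoint terms. Companions are obtained by adjoining the dual system.

\section{From consistency to finite operator models}\label{sec:algebra}

We split each context variable into normal modalities, so that Theorem~\ref{thm:wal} applies. The new modalities give rise to new fixpoint formulas, and the work is to show that these can be interpreted.

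\subsection{Fixpoint clones}

In a poset, $\mu y.f(y)$ denotes the least prefixpoint of $f$ and $\nu y.f(y)$ its greatest postfixpoint, when they exist. We need two standard identities in a form that also asserts existence.

\begin{lemma}[Fixpoints in posets]\label{lem:poset}
Let $P,P'$ be posets and let all maps be monotone.
\begin{enumerate}
\item Let $(f,g):P\times P'\to P\times P'$. If $h(y):=\mu z.g(y,z)$ exists for all $y$ and $y^*:=\mu y.f(y,h(y))$ exists, then $(y^*,h(y^*))$ is the least prefixpoint of $(f,g)$.
\item Let $t:P\times P'\to P$ and $F:P\to P'$. If $t_0(z):=\mu y.t(y,z)$ exists for all $z$ and $z^*:=\mu z.F(t_0(z))$ exists, then $\mu y.t(y,F(y))$ exists and equals $t_0(z^*)$.
\end{enumerate}
The dual statements hold for $\nu$.
\end{lemma}

\begin{proof}
The maps $h$ and $t_0$ are monotone, and in both cases the proposed element is a prefixpoint. If $(y,z)$ is a prefixpoint of $(f,g)$, then $h(y)\le z$, so $f(y,h(y))\le y$. Hence $y^*\le y$ and $h(y^*)\le z$. If $t(y,F(y))\le y$, then $t_0(F(y))\le y$, so $F(t_0(F(y)))\le F(y)$. Hence $z^*\le F(y)$ and $t_0(z^*)\le y$.
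\end{proof}

Let $\bA$ be the Boolean algebra of schemata modulo provable equivalence in $\KozC$. A \emph{fixpoint clone} on $\bA$ is a class of monotone maps $\bA^k\to\bA$ with the following properties. It contains the projections, all constants, $\land$ and $\lor$. It is closed under composition and Boolean duals. For each member $f$, the map $\vec x\mapsto\mu y.f(y,\vec x)$ is everywhere defined and is a member. The same then holds for $\nu$.

\begin{lemma}\label{lem:clone}
There is a fixpoint clone $\cF$ on $\bA$ that contains the operations $\dm a$ and $c$, together with operators $\Box_{c,i}$ that preserve finite meets and satisfy
\begin{equation}\label{eq:loc}
c(\vec e)\land\bigwedge_i\Box_{c,i}(e_i\to e_i')\le c(\vec e\,')\qquad(e_i,e'_i\in\bA).
\end{equation}
For finite $\Act$ one may take $\Box_{c,i}=\Box^{\rho(c,i)}$.
\end{lemma}

\begin{proof}
Let $\cF_0$ consist of the maps defined by schemata that are positive in their arguments. It is a fixpoint clone by monotonicity, $(\mathrm{Prefix})$ and $(\mathrm{Ind})$. For finite $\Act$, take $\cF:=\cF_0$ and use $(\mathrm{Loc})$.

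For infinite $\Act$, let $\Box_{c,i}e$ be $1$ if $e=1$ and $0$ otherwise. Then~\eqref{eq:loc} follows from $(\mathrm{Mon})$. Let $\cF$ consist of the maps $\vec x\mapsto f(\vec x,g(\vec x))$, where $f\in\cF_0$ and $g$ is any monotone map into a finite power of $\{0,1\}$. This class contains $\Box_{c,i}$ and is closed under composition and duals. Given a member $f(y,\vec x,g(y,\vec x))$, put $f_0(\vec x,\vec z):=\mu y.f(y,\vec x,\vec z)$. Lemma~\ref{lem:poset}(2) gives
\[
\mu y.f(y,\vec x,g(y,\vec x))=f_0\bigl(\vec x,\ \mu\vec z.\,g(f_0(\vec x,\vec z),\vec x)\bigr).
\]
The inner fixpoint is taken in a finite power of $\{0,1\}$, so it exists, and it is monotone in $\vec x$. Thus the right side is in $\cF$.
\end{proof}

\subsection{A second sort}

Fix a finite set $C$ of context variables. By adding dummy unguarded places, we may assume that they all have the same arity $n$. Let $W$ be the set of ultrafilters of $\bA$, and identify $e\in\bA$ with $\{u\in W\mid e\in u\}$. Let $P_{c,i}$ be the canonical relation of $\Box_{c,i}$, so that $u\in\Box_{c,i}e$ iff $P_{c,i}(u)\subseteq e$. Write $\Diamond_{c,i}$ for the dual of $\Box_{c,i}$.

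For $e\in\bA$ and $i\le n$, define subsets of $\mathcal P(W)^n$ by
\[
[i]e:=\{\vec D\mid D_i\subseteq e\},\qquad\dm ie:=\{\vec D\mid D_i\cap e\neq\emptyset\}.
\]
Let $\bA'$ be the Boolean algebra that they generate. Call $\vec D$ a \emph{$c$-neighbourhood} of $u$ if $D_i\subseteq P_{c,i}(u)$ for all $i$, and $u\in c(\vec e)$ whenever $D_i\subseteq e_i\in\bA$ for all $i$. For $y\in\bA'$, let $\dm cy$ be the set of $u\in W$ that have a $c$-neighbourhood in $y$.

\begin{lemma}\label{lem:nbhd}
For $e_i\in\bA$ and finite sets $E_i\subseteq\bA$,
\begin{equation}\label{eq:nbhd}
\dm c\bigwedge_i\Bigl([i]e_i\land\bigwedge_{e\in E_i}\dm ie\Bigr)=c(\vec e)\land\bigwedge_i\bigwedge_{e\in E_i}\Diamond_{c,i}(e_i\land e).
\end{equation}
Consequently $\dm c$ maps $\bA'$ into $\bA$.
\end{lemma}

\begin{proof}
The inclusion from left to right follows from the definition. If $u$ belongs to the right side, put $D_i:=e_i\cap P_{c,i}(u)$. This set meets every $e\in E_i$. If $D_i\subseteq e'_i$ for all $i$, then $u\in\Box_{c,i}(e_i\to e_i')$ for all $i$, so $u\in c(\vec e\,')$ by~\eqref{eq:loc}. Thus $\vec D$ is the required neighbourhood. Finally, $\dm c$ preserves unions, and every element of $\bA'$ is a finite union of meets of the displayed form.
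\end{proof}

Regard each $c\in C$ and each $i\le n$ as a new action. On the Boolean algebra $\bB:=\bA\times\bA'$ define
\[
\dm a(x,y):=(\dm ax,y),\qquad\dm c(x,y):=(\dm cy,0),\qquad\dm i(x,y):=(0,\dm ix).
\]
These operators preserve finite joins. The corresponding boxes are their duals.

\begin{lemma}[All fixpoints exist]\label{lem:B}
Every formula over the old and new actions has a value in $\bB$ under every valuation, with $\mu$ and $\nu$ interpreted as least prefixpoints and greatest postfixpoints.
\end{lemma}

\begin{proof}
Lattice polynomials below may contain constants from $\bA'$. Call a map $\bA^m\to\bA'$ \emph{basic} if it is a lattice polynomial in the terms $[i]z_j$ and $\dm iz_j$. For maps whose arguments range over $\bA$ and $\bA'$, define \emph{tameness} as follows.
\begin{itemize}
\item An $\bA$-valued map is tame if it is monotone and every substitution of basic maps for all its $\bA'$-arguments yields a member of $\cF$.
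\item An $\bA'$-valued map is tame if it is a lattice polynomial in its $\bA'$-arguments and in terms $[i]F$ and $\dm iF$, where each $F$ is tame and $\bA$-valued.
\end{itemize}

\emph{Connectives.} Putting a basic map $t$ into disjunctive form and applying~\eqref{eq:nbhd} shows that $\vec z\mapsto\dm ct(\vec z)$ is in $\cF$. The dual of a basic map is basic, so $\vec z\mapsto[c]t(\vec z)$ is in $\cF$ too. Thus $\dm c,[c]:\bA'\to\bA$ are tame. The remaining components of the lattice operations and modalities of $\bB$ are tame by definition.

\emph{Composition.} After basic maps are substituted for its $\bA'$-arguments, a tame $\bA'$-valued map becomes a basic map composed with members of $\cF$. Hence an $\bA$-valued composite of tame maps is tame. The $\bA'$-valued case follows, since lattice polynomials compose.

\emph{Fixpoints in $\bA$.} Let $F(x,\vec w)$ be tame and $\bA$-valued, with $x$ ranging over $\bA$. Constants are basic, so $\mu x.F(x,\vec w)$ exists for every $\vec w$. It is monotone in $\vec w$, and it is tame because $\cF$ is closed under $\mu$. By Lemma~\ref{lem:poset}(1), the same holds for simultaneous fixpoints in $\bA^m$.

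\emph{Fixpoints in $\bA'$.} A tame $\bA'$-valued map with a distinguished argument $y\in\bA'$ has the form $t(y,\vec w,\vec F(y,\vec w))$. Here the $F_j$ are tame and $\bA$-valued, and $t(y,\vec w,\vec z)$ is a lattice polynomial in $y$, the $\bA'$-entries of $\vec w$, and the terms $[i]z_j$ and $\dm iz_j$. By distributivity, $\mu y.t(y,\vec w,\vec z)=t(0,\vec w,\vec z)$. By the previous paragraph,
\[
\vec z^{\,*}(\vec w):=\mu\vec z.\,\vec F\bigl(t(0,\vec w,\vec z),\vec w\bigr)
\]
exists and has tame components. By Lemma~\ref{lem:poset}(2), the least prefixpoint of the given map is $t(0,\vec w,\vec z^{\,*}(\vec w))$, which is tame.

Greatest postfixpoints are treated in the same way, with $1$ in place of $0$. Lemma~\ref{lem:poset}(1) now shows that $\bB$-valued maps with tame components are closed under $\mu$ and $\nu$. By induction, every formula defines such a map of any list of its positive letters, once its other letters have been given values.
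\end{proof}

\subsection{Finite models}

\begin{theorem}[Finite operator models; Claim (c)]\label{thm:finite}
Every consistent schema $\varphi$ is satisfied in a finite operator model. If $\Act$ is finite, then for every finite $\Sigma$ it is satisfied in a $\Sigma$-local model.
\end{theorem}

\begin{proof}
Let $C$ contain the context variables of $\varphi$ and $\Sigma$. Translate schemata over $C$ into formulas by
\[
c(\vec\psi)^\circ:=\dm c\bigwedge_i[i]\psi_i^\circ,\qquad\bar c(\vec\psi)^\circ:=[c]\bigvee_i\dm i\psi_i^\circ,
\]
leaving the other constructs unchanged.

\emph{Values in $\bB$.} Under any valuation, the first component of the value of $\psi^\circ$ is the class of $\psi$ with each letter replaced by a representative of the first component of its value. This follows by induction. For $c$ and $\bar c$, use~\eqref{eq:nbhd} with all $E_i$ empty. For $\mu$, note that if $(x,y)$ is the least prefixpoint of $(x,y)\mapsto(f(x),g(x,y))$, then $x$ is the least prefixpoint of $f$, because $f(x')\le x'$ makes $(x',1)$ a prefixpoint. The case of $\nu$ is dual. Give each letter $p$ the value $(p,0)$. Since $\varphi$ is consistent, $\varphi^\circ$ has non-zero first component.

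If $\Act$ is infinite, put $\chi:=\varphi^\circ$. Otherwise let $\tau$ range over the conjunctions that contain one of $\sigma,\dn\sigma$ for each $\sigma\in\Sigma$, and put
\begin{align*}
[U]\psi&:=\nu z.\Bigl(\psi\land\Box z\land\bigwedge_{c,i}[c][i]z\Bigr),\\
\theta&:=\bigwedge_\tau\Bigl((\Box^*\dn\tau^\circ\to[U]\dn\tau^\circ)\land\bigwedge_{c,i}(\Box^{\rho(c,i)}\dn\tau^\circ\to[c][i]\dn\tau^\circ)\Bigr),\\
\chi&:=\varphi^\circ\land[U]\theta.
\end{align*}
By~\eqref{eq:nbhd}, $\Box^*e\le\Box^{\rho(c,i)}e\le[c][i]e$ for all $e\in\bA$. As $\Box^*e=\Box^*\Box^*e$, the pair $(\Box^*e,0)$ is a postfixpoint of the map defining $[U](e,y)$. Hence $\theta$ and $[U]\theta$ have first component $1$. In both cases, therefore, $\chi$ has a non-zero value.

\emph{A Kripke model.} Obtain $\chi'$ from $\chi$ by replacing $\dm a$ with $[a]$ for $a\in\Fun$. These operators agree on $\bB$, so $\chi'$ has the value of $\chi$. Let $b$ range over the actions of $\chi$, and $a$ over those of them that are in $\Fun$. The formula $\delta:=\nu z.(\bigwedge_a\dm a\top\land\bigwedge_b[b]z)$ has value $1$.

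By Lemma~\ref{lem:B}, the system of Theorem~\ref{thm:wal} is sound in $\bB$. So it does not refute $\chi'\land\delta$, and this formula holds at a world $w_0$ of a finite model. We may assume that $w_0$ generates the model. For each of the actions $a$, delete all but one $a$-edge from each world. This preserves $\chi'$, in which $a$ occurs only in boxes. The resulting model satisfies $\chi$ at $w_0$.

\emph{The operators.} On this model define $c^{\bS}(\vec Z):=\dm c\bigcap_i[i]Z_i$ for $c\in C$. Interpret other context variables by the constant $\emptyset$, and unused actions of $\Act$ by the identity. Every schema $\psi$ over $C$ then has the value of $\psi^\circ$, so $\varphi$ holds at $w_0$. Let $T_{c,i}$ be the relation ``a $c$-edge followed by an $i$-edge'', taken to be empty for $c\notin C$. These relations are supports. For finite $\Act$, the formula $\theta$ holds throughout $U(w_0)$, where it yields (L1) and (L2). The restriction to $U(w_0)$ is therefore $\Sigma$-local.
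\end{proof}

\section{Localisation and uniform completeness}\label{sec:main}

\subsection{Completeness for laws}

\begin{theorem}[Localisation; Claim (d)]\label{thm:local}
Let $\Act$ be finite. For every schema $\varphi$ there is a finite set $\Sigma$ of schemata such that, if $\varphi$ is satisfied in a $\Sigma$-local model, then it is satisfied in a finite local model.
\end{theorem}

The proof is purely semantic and is postponed to Section~\ref{sec:local}.

\begin{theorem}[Uniform completeness; Claim (a)]\label{thm:main}
For every schema $\varphi$ the following are equivalent:
\begin{enumerate}
\item $\KozC\vdash\varphi$;
\item $\varphi$ is true in all local models;
\item $\varphi$ is a law;
\item $\varphi$ is true in all finite local models.
\end{enumerate}
\end{theorem}

\begin{proof}
Soundness gives $(1)\Rightarrow(2)$, and Lemma~\ref{lem:define} gives $(2)\Rightarrow(3)\Rightarrow(4)$. Suppose that (1) fails, so that $\dn\varphi$ is consistent.

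If $\Act$ is finite, take the set $\Sigma$ that Theorem~\ref{thm:local} provides for $\dn\varphi$. By Theorem~\ref{thm:finite}, $\dn\varphi$ is satisfied in a $\Sigma$-local model, and hence in a finite local one.

If $\Act$ is infinite, Theorem~\ref{thm:finite} gives a finite operator model satisfying $\dn\varphi$. Reinterpret an action that does not occur in $\varphi$ as a cyclic permutation of all worlds. Then $R^+$ is the full relation, so the model is local. In both cases (4) fails.
\end{proof}

\subsection{Rules and lengths of derivations}

In this subsection $\Act$ is finite. A \emph{schematic rule} is a figure $\varphi_1,\dots,\varphi_k/\psi$ of schemata, with $k\ge0$. An \emph{application} is obtained by substituting formulas for its free letters and then contexts for its context variables. The rule is \emph{sound} if, for every application, the conclusion is true in each Kripke model in which the premises are true. The axioms and rules of $\Koz$ are sound schematic rules.

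\begin{corollary}[Completeness for rules]\label{cor:rules}
Let $\Act$ be finite. A schematic rule is sound iff its conclusion is derivable from its premises in $\KozC$. It is decidable whether a schema is a law and whether a rule is sound.
\end{corollary}

\begin{proof}
Derivable rules are sound, since contexts define local operators. Passing to generated submodels shows that a rule is sound iff $\Box^*\bigwedge_j\varphi_j\to\psi$ is a law. This law is derivable by Theorem~\ref{thm:main}, and $\Box^*\bigwedge_j\varphi_j$ is derivable from the premises. Items (1) and (4) of that theorem show that both the laws and the non-laws are recursively enumerable.
\end{proof}

\begin{remark}\label{rem:ER}
Esparza and Rubio~\cite[Theorem~26]{ER} state a reduction of contextual validity to the validity of one canonical instance. As we read their definition, it does not extend to context variables applied to bound letters. For $\nu x.c(x)$ the canonical context is equivalent to $\Box^*(X\to p)\to p$. This maps $\top$ to a valid formula, so the canonical instance is valid, although the instance with context $\bot$ is not.
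\end{remark}

To pass from $\KozC$ back to $\Koz$ we must derive the instances of $(\mathrm{Loc})$. The argument is the usual one for moving a hypothesis under binders (compare \cite[Lemma~3.3]{TamuraHybrid}). We record its cost.

\begin{lemma}[Instances of locality]\label{lem:cost}
Fix $c$. For every context $A$ for $c$ and all formulas $\vec\varphi,\vec\psi$, the formula
\[
\gamma\land A(\vec\varphi)\to A(\vec\psi),\qquad\text{where }\gamma:=\bigwedge_i\Box^{\rho(c,i)}(\varphi_i\to\psi_i),
\]
has a $\Koz$-derivation with $O(|A|)$ lines. The derivation has $O(|A|^2)$ distinct subformulas besides those of $\vec\varphi,\vec\psi$ and their negations.
\end{lemma}

\begin{proof}
Put $\gamma^*:=\bigwedge_i\Box^*(\varphi_i\to\psi_i)$. Then $\gamma^*\to\gamma$ and $\gamma\to[a]\gamma^*$ have derivations with boundedly many lines. Give the binders of $A$ distinct fresh letters. For a subformula occurrence $D$ of $A$, let $\gamma_D$ be $\gamma^*$ if $D$ is under a modality, and $\gamma$ otherwise.

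Define substitutions $\flat,\sharp$ by $X_i^\flat:=\varphi_i$ and $X_i^\sharp:=\psi_i$ and, from the outermost binder inwards, by
\[
\begin{array}{lll}
y^\flat:=\gamma_D\to D^\sharp,&y^\sharp:=D^\sharp&\text{if }D=\mu y.E,\\
y^\flat:=D^\flat,&y^\sharp:=\gamma_D\land D^\flat&\text{if }D=\nu y.E.
\end{array}
\]
We derive $\gamma_D\land D^\flat\to D^\sharp$ by induction on $D$, with boundedly many lines per occurrence.

For $X_i$, use $\vdash\gamma_D\to(\varphi_i\to\psi_i)$; this holds because an occurrence outside all modalities belongs to an unguarded place. For a bound letter the claim is propositional, given $\gamma^*\to\gamma$. The other literals and the Boolean cases are immediate, and the modal cases use $\gamma_D\to[a]\gamma^*$.

For $D=\mu y.E$, the induction hypothesis and the instance $E^\sharp\to D^\sharp$ of $(\mathrm{Prefix})$ give $E^\flat\to y^\flat$. Then $(\mathrm{Ind})$ gives $D^\flat\to y^\flat$, which is the claim. For $D=\nu y.E$, the hypothesis and $D^\flat\to E^\flat$ give $y^\sharp\to E^\sharp$. The dual of $(\mathrm{Ind})$ then gives $y^\sharp\to D^\sharp$.

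Each occurrence $D$ contributes $O(|A|)$ new subformulas, which proves the last assertion.
\end{proof}

The \emph{size} of a derivation by schematic rules is the total length of its lines and of the formulas and contexts substituted at its steps. Distinct subformulas are counted for a suitable naming of bound letters.

\begin{theorem}[Simulation]\label{thm:sim}
Let $\Act$ be finite and let $\mathsf F$ be a finite set of sound schematic rules. There is a constant $\kappa$ such that every formula with an $\mathsf F$-derivation of size $m$ has a $\Koz$-derivation with at most $\kappa m$ lines and at most $\kappa m^2$ distinct subformulas.
\end{theorem}

\begin{proof}
By Corollary~\ref{cor:rules}, fix a $\KozC$-derivation of each rule of $\mathsf F$. Consider an application whose substituted formulas and contexts have total length $l$. Make the same substitution in the fixed derivation, sending any additional context variable to $\bot$.

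The result has boundedly many lines. It has $O(l+1)$ distinct subformulas, because $A(\vec\varphi)$ has at most $|A|$ subformulas beyond those of $\vec\varphi$. It is a $\Koz$-derivation from the premises and from boundedly many instances of $(\mathrm{Loc})$. Derive these instances by Lemma~\ref{lem:cost}, and sum over the applications.
\end{proof}

\section{Proof of the localisation theorem}\label{sec:local}

Let $\Act$ be finite. Fix $\varphi$ and a simple automaton for it as in Theorem~\ref{thm:games}(3). The \emph{type} $\tp(w)$ of a world is the set of states $q$ such that $\exists$ wins $G$ from $(w,q)$. Since states have complementary companions, an inclusion between the types of two worlds, even in different models, is an equality.

\subsection{Homogeneous sets}

Put $O:=Q\times\{0,\dots,d\}$. For a set $H$ of worlds and $F\subseteq O$, let $G(H,F)$ be the following variant of $G$. Its positions are triples $(w,q,k)$, where the counter $k$ records the largest priority met so far. A round from $(w,q,k)$ is played as in $G$ and ends at $(v,q_i,k')$, where $k':=\max(k,\Omega(q))$. The only restriction is that $\exists$ must choose
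\[
Z_i\cap H=\emptyset\qquad\text{whenever }(q_i,k')\notin F.
\]
Thus she must win $G$ while ensuring that, at every arrival in $H$, the state and counter form a pair in $F$. The game $G(H,O)$ is just $G$ with an idle counter.

For each schema $\xi$ there is a schema $\Win_{q,k,F}(\xi)$ that defines, in every operator model, the set of $w$ such that $\exists$ wins $G(\sem\xi,F)$ from $(w,q,k)$. To obtain it, apply Theorem~\ref{thm:games}(2) to the automaton with state set $O$ in which $(q,k)$ has priority $\Omega(q)$ and the clause of $q$, modified as follows: the $i$th argument is $(q_i,k')$ if this pair is in $F$, and $(q_i,k')\land\dn\xi$ otherwise.

\begin{definition}[Profiles and homogeneity]
The \emph{profile} of $w$ relative to $H$ is
\[
\Pi_H(w):=\{(q,F)\mid\exists\text{ wins }G(H,F)\text{ from }(w,q,0)\}.
\]
The set $H$ is \emph{homogeneous} if it is non-empty and all its worlds have the same profile relative to $H$.
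\end{definition}

The restriction on $\exists$ applies at all arrivals in $H$, not only the first. Therefore shrinking $H$ can only enlarge profiles, and this makes the next lemma possible.

\begin{lemma}[Definable homogeneous sets; Claim (e)]\label{lem:hom}
For every schema $\beta$ there is a finite set $\Xi$ of schemata such that, in every operator model with $\sem\beta\neq\emptyset$, some member of $\Xi$ defines a homogeneous subset of $\sem\beta$.
\end{lemma}

\begin{proof}
Let $\Xi$ consist of the schemata obtained from $\beta$ by at most $|Q|\cdot2^{|O|}$ operations of the form $\xi\mapsto\xi\land\Win_{q,0,F}(\xi)$. For non-empty $H$ put $\Pi(H):=\bigcap_{w\in H}\Pi_H(w)$.

Suppose that $H=\sem\xi$ is non-empty but not homogeneous. Then some pair $(q,F)\notin\Pi(H)$ belongs to the profile of some world of $H$. So $H':=\sem{\xi\land\Win_{q,0,F}(\xi)}$ is a non-empty subset of $H$. For each $w\in H'$,
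\[
\Pi_{H'}(w)\supseteq\Pi_H(w)\supseteq\Pi(H)\cup\{(q,F)\}.
\]
Hence $\Pi(H')\supsetneq\Pi(H)$. There are only $|Q|\cdot2^{|O|}$ pairs, so starting from $\beta$ we reach a homogeneous set within that many steps.
\end{proof}

\subsection{Rewiring}

Let $H$ be homogeneous in an operator model $\bS$. Write $v\approx v'$ if $v\in H\Leftrightarrow v'\in H$ and, for all $q,k,F$, player $\exists$ wins $G(H,F)$ from $(v,q,k)$ iff she wins it from $(v',q,k)$.

\begin{lemma}[Rewiring; Claim (f)]\label{lem:rewire}
Let $\bS'$ be an operator model, $K'\subseteq S'$ and $\pi:K'\to S$. Suppose that for each $w\in K'$ and $q\in Q$ there is a map $s=s_{w,q}:S\to S'$ such that:
\begin{description}
\item[(W1)] if $\pi(w)\in o_q^{\bS}(Z_1,\dots,Z_n)$, then $w\in o_q^{\bS'}(s[Z_1],\dots,s[Z_n])$;
\item[(W2)] for each $v\in S$, either $s(v)\in K'$ and $\pi(s(v))\approx v$, or $s(v)\notin K'$ and $\tp(s(v))=\tp(v)$.
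\end{description}
When $s_{w,q}(v)\in K'$, call $(w,q,v)$ a \emph{step} from $w$ to $s_{w,q}(v)$. Call it a \emph{jump} if $\pi(s_{w,q}(v))\neq v$. Suppose also that:
\begin{description}
\item[(W3)] every infinite sequence of consecutive steps that contains infinitely many jumps visits $\pi^{-1}(H)$ infinitely often.
\end{description}
Then $\tp(w)=\tp(\pi(w))$ for all $w\in K'$.
\end{lemma}

\begin{proof}
On $\bS$, fix positional strategies $f$ for $G$ and $f_F$ for each $G(H,F)$, winning throughout the respective winning regions of $\exists$.

Let $(h,q)$ be winning for $\exists$ in $G$, with $h\in H$. Let $F(h,q)$ be the set of pairs $(q',k)$ for which there is a partial play from $(h,q)$, consistent with $f$ and of at least one round, that ends in $H\times\{q'\}$ and has largest priority $k$ before its last position. Then $f$ obeys the restriction of $G(H,F(h,q))$ from $(h,q,0)$, and so wins that game. By homogeneity,
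\begin{equation}\label{eq:reset}
\exists\text{ wins }G(H,F(h,q))\text{ from }(h',q,0)\quad\text{for every }h'\in H.
\end{equation}

It suffices to show that $\exists$ wins on $\bS'$ from $(w,q)$ whenever $w\in K'$ and $q\in\tp(\pi(w))$. While the play remains in $K'$, she stores a pair $(F,k)$, initially $(O,0)$. Her invariant at a position $(w,q)$ is that she wins $G(H,F)$ on $\bS$ from $(\pi(w),q,k)$.

\emph{One round.} Let $f_F$ choose $\vec Z$ at $(\pi(w),q,k)$, and put $s:=s_{w,q}$. She plays the sets $s[Z_i]$, which is legal by (W1). The opponent moves to $(s(v),q_i)$ for some $v\in Z_i$; fix such a $v$. She replaces $k$ by $\max(k,\Omega(q))$. Now $(v,q_i,k)$ is winning in $G(H,F)$, and in particular $q_i\in\tp(v)$.

If $s(v)\notin K'$, then $(s(v),q_i)$ is winning on $\bS'$ by (W2), and she switches to a winning strategy there. Otherwise $\pi(s(v))\approx v$, so the invariant is preserved.

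\emph{Checkpoints.} Call the new position a \emph{checkpoint} if $s(v)\in\pi^{-1}(H)$. In that case $v\in Z_i\cap H$, so $(q_i,k)\in F$. At checkpoints $\exists$ builds a \emph{shadow play} of $G$ on $\bS$, consistent with $f$.

At the first checkpoint she starts the shadow play at the winning position $(\pi(s(v)),q_i)$. At a later checkpoint, $F$ will be $F(h,q')$ for the last position $(h,q')$ of the shadow play, and she extends that play by a segment witnessing $(q_i,k)\in F$. In either case the shadow play now ends at a winning position $(h'',q_i)$ with $h''\in H$. She resets her memory to $(F(h'',q_i),0)$. The invariant holds by~\eqref{eq:reset}, although $h''$ may differ from $\pi(s(v))$.

\emph{The strategy wins.} She is never stuck, and she wins every play that leaves $K'$. Consider an infinite play inside $K'$. If it has infinitely many checkpoints, the largest priority from each checkpoint up to the next equals that of the corresponding segment of the shadow play. She wins the shadow play, and hence the actual one.

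If it has finitely many checkpoints, then it has finitely many jumps by (W3). From some point on, its image under $\pi$ is therefore a play of a single game $G(H,F)$, consistent with $f_F$ and starting at a winning position. Again she wins.
\end{proof}

\subsection{Completion of the proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
The \emph{extended type} of $w$ is the pair $(\tp(w),\{\tp(v)\mid v\in R^*(w)\})$. There are finitely many candidate pairs. By Theorem~\ref{thm:games}(2), using $\Diamond^*$, each is described by a schema. Let $\beta$ be the disjunction of the descriptions of those pairs that occur in \emph{no} finite local model. Take $\Xi$ for $\beta$ from Lemma~\ref{lem:hom}. Let $\Sigma$ consist of $\beta$, $\Diamond^*\beta$, and all schemata $\xi$ and $\Win_{q,k,F}(\xi)$ with $\xi\in\Xi$. The case $F=O$ shows that $\equiv_\Sigma$-equivalent worlds have the same type.

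We show that $\beta$ is satisfied in no $\Sigma$-local model. Every type occurring in such a model then occurs in a finite local model, and the theorem follows.

\emph{Step 1: a lowest cluster.} Suppose that $\beta$ is satisfied in a $\Sigma$-local model $\bS$. Choose a world $b\in\sem\beta$ with $U(b)$ minimal under inclusion, and restrict $\bS$ to $U(b)$. The model remains $\Sigma$-local. Put
\[
K:=\{w\mid U(w)=S\}.
\]
By minimality $\sem\beta\subseteq K$, and $S\setminus K$ is closed under $R$. By (L1),
\begin{equation}\label{eq:reach}
\text{for all }w\in K\text{ and }v\in S\text{ there is }v'\in R^*(w)\text{ with }v'\equiv_\Sigma v.
\end{equation}
It follows that $K=\sem{\Diamond^*\beta}$, so $K$ is a union of $\equiv_\Sigma$-classes. Choose $\xi\in\Xi$ that defines a homogeneous set $H\subseteq\sem\beta$ in the restricted model. Then $\equiv_\Sigma$ refines $\approx$. We shall realise the extended type of a world $h\in H$ in a finite local model $\bS'$, contradicting the definition of $\beta$.

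\emph{Step 2: the new cluster.} We define a world $h\in H$, a finite set $K'$, and maps $\pi:K'\to K$, $j:K\to K'$ and $r_w:K\to K'$ for $w\in K'$. There are two cases.

\emph{Case A: some world of $K$ has no $R$-successor in $K$.} Let $h$ be such a world. Then $R^*(h)\cap K=\{h\}$. By~\eqref{eq:reach}, all worlds of $K$ are $\equiv_\Sigma$-equivalent to $h$, so $H=K$. Let $K'$ be a single new world, sent to $h$ by $\pi$. The maps $j$ and $r_w$ are constant.

\emph{Case B: every world of $K$ has an $R$-successor in $K$.} Fix any $h\in H$. Applying~\eqref{eq:reach} at successors, choose for every $v\in K$ two $R$-paths
\[
h=u_0\,R\,u_1\,R\cdots R\,u_l\equiv_\Sigma v,\qquad v=u'_0\,R\,u'_1\,R\cdots R\,u'_{l'}\equiv_\Sigma h\qquad(l,l'\ge1).
\]
They end in $K$ and therefore lie in $K$. Let the block $I_v$ consist of fresh copies of $u_0,\dots,u_{l-1}$, one for each position, and let $J_v$ consist likewise of copies of $u'_0,\dots,u'_{l'-1}$. Enumerate $K$ as $v_1,\dots,v_m$ and arrange all the copies in the cyclic order
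\[
I_{v_1}\,J_{v_1}\,I_{v_2}\,J_{v_2}\cdots I_{v_m}\,J_{v_m}.
\]
Let $K'$ be the set of copies, let $\pi$ send a copy to its original, and let $j(v)$ be the first world of $J_v$. Thus $\pi(j(v))=v$.

For $w\in K'$, let $w^+\in R(\pi(w))$ be the next world on the chosen path. Let $r_w(w^+)$ be the cyclic successor of $w$, and put $r_w(v):=j(v)$ for all other $v\in K$.

In both cases $\pi(j(v))\equiv_\Sigma v$ and $\pi(r_w(v))\equiv_\Sigma v$ for all $v\in K$.

\emph{Step 3: the worlds below the cluster.} A world $u\notin K$ does not satisfy $\beta$. So we can choose a finite local model $\bS_u$ with a world $\hat u$ of the same extended type as $u$. Take these models to be disjoint, and put $r_w(u):=\hat u$ for all $w\in K'$.

To extend $j$ to a world $v\notin K$, use~\eqref{eq:reach} to choose an $R$-path from $h$ to some $v'\equiv_\Sigma v$. Since $v'\notin K$, the path leaves $K$ by an edge $t\,R\,u$ with $t\in K$ and $u\notin K$. The type of $v$ is reachable from $u$, and hence from $\hat u$. Let $j(v)$ be a world of that type reachable from $\hat u$ in $\bS_u$.

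\emph{Step 4: the model $\bS'$.} Its worlds are those of $K'$ and of the models $\bS_u$. Each $\bS_u$ keeps its valuation, edges and operators, and these operators ignore worlds outside $\bS_u$. Types in $\bS_u$ are therefore unchanged. A world $w\in K'$ satisfies the same letters as $\pi(w)$, and
\[
R'_a(w):=r_w[R_a(\pi(w))],\qquad w\in c^{\bS'}(\vec Z)\ :\Longleftrightarrow\ \pi(w)\in c^{\bS}(j^{-1}Z_1,\dots,j^{-1}Z_n).
\]
Total functions remain total functions. The second equivalence also holds for $\bar c$, because $j^{-1}$ commutes with complements.

\emph{Step 5: $\bS'$ is local.} At $w\in K'$, place $i$ of $c$ is supported by $j[T_{c,i}(\pi(w))]\subseteq j[S]$. In Case~B the cyclic order is an $R'$-cycle through all of $K'$. For $v\notin K$, and $t,u$ as in Step~3, we have $j(t)\,R'\,\hat u$, and $\hat u$ reaches $j(v)$. Hence $j[S]\subseteq R'^+(w)$.

In Case~A the world $t$ must be $h$. So $j[S\setminus K]\subseteq R'^+(w)$, while $j[K]=\{w\}$. This settles the unguarded places. If place $i$ is guarded, then (L2) and $R^+(h)\cap K=\emptyset$ give $T_{c,i}(h)\cap K=\emptyset$, so the support lies in $R'^+(w)$.

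\emph{Step 6: types are preserved.} We apply Lemma~\ref{lem:rewire}. Let $s_{w,q}$ be $r_w$ if $o_q$ is a modality, and $j$ if $o_q$ is $c$ or $\bar c$. For the remaining clauses, let $s_{w,q}$ send $\pi(w)$ to $w$ and agree with $j$ elsewhere. Condition (W1) follows from Step~4 and monotonicity, and (W2) from Steps~2 and~3.

Condition (W3) is trivial in Case~A. In Case~B a jump can only lead from the last world of a block to the first world of the next. A jump out of a block $J_v$ arrives at a copy of $h$. Between two jumps out of the same block $I_v$, the sequence must re-enter $I_v$. No value of $j$ lies in $I_v$, so it can re-enter only at the first world, which is a copy of $h$. There are finitely many blocks, so (W3) holds. Thus $\tp(w)=\tp(\pi(w))$ for all $w\in K'$.

\emph{Step 7: the contradiction.} Let $w\in K'$ be a copy of $h$. By Step~5 it reaches every $j(v)$, and $\tp(j(v))=\tp(v)$. Conversely, every world reachable from $w$ lies in $K'$ or is reachable from some $\hat u$, so its type occurs in $\bS$. Hence the types reachable from $w$ are exactly the types occurring in $\bS$. By~\eqref{eq:reach}, the same is true of $h$ in $\bS$. So the extended type of $h$ occurs in the finite local model $\bS'$, although $h$ satisfies $\beta$.
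\end{proof}

\section{Failure in the presence of past operators}\label{sec:past}

In this section schemata and contexts are interpreted over $\mathbb N$. The modalities are $\mathsf X$ (next), $\mathsf Y$ (previous, false at $0$) and its dual $\mathsf Z$ (previous, true at $0$). We write $\mathsf G$ and $\mathsf H$ for the definable operators ``always from now on'' and ``always up to now''. Validity of formulas is decidable, by translation into the monadic second-order theory of $\mathbb N$.

\begin{theorem}\label{thm:past}
The set of laws of the linear-time $\mu$-calculus with past operators is not recursively enumerable.
\end{theorem}

\begin{proof}
\emph{A word problem.} Call a word $(a_0,b_0)\cdots(a_{n-1},b_{n-1})$ a \emph{rotation} if, for some $m$, we have $b_u=a_{(u+m)\bmod n}$ for all $u$. The halting problem reduces to the question whether a regular language contains a rotation (compare~\cite{ESS}).

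To see this, take a Turing machine that never re-enters its initial state. Let $L$ consist of the words with tracks $\#C_0\cdots\#C_k$ and $\#C'_0\cdots\#C'_k$ such that $C_i$ and $C_i'$ are configurations of equal length, $C'_i$ is the successor of $C_i$ for $i<k$, $C_k$ is halting, and $C_0$ and $C'_k$ are initial. This language is regular. In a rotation, $C_0$ must be matched with $C'_k$, so $C'_i=C_{i+1}$ for $i<k$ and the machine halts. Conversely, a halting computation padded to constant width gives a rotation in $L$.

\emph{The schema.} Let the formula $\varphi_L$ say that the current position is $0$, that a letter $d$ holds exactly on a finite interval $[0,n)$, and that letters $p_a,p'_a$ spell there the two tracks of a word of $L$, with exactly one letter of each kind at each position. Put $\ell:=d\land\mathsf X\neg d$. Take unary unguarded context variables $c,e$, write $\hat c(\psi):=c(\psi)\land\bar c(\psi)$, and define $\hat e$ likewise. Let
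\begin{align*}
F_0(y,y')&:=\bigvee_a\Bigl(p'_a\land\hat c\bigl(d\land p_a\land\hat e(y)\land(\ell\lor\mathsf X\hat e(y'))\bigr)\Bigr),\\
F(y,y')&:=F_0(y,y')\lor(\ell\land F_0(y,\top)),\\
\Phi&:=\varphi_L\land\mathsf G\bigl(d\to\mu x.\mathsf HF(\mathsf Zx,\mathsf{ZZ}x)\bigr)\land\mu x.\mathsf G\bigl(\neg d\lor F(\mathsf Xx,x)\bigr).
\end{align*}
For a monotone map $M$, the set $\mu x.\mathsf HM(x)$ is $[0,u)$ for the least $u$ with $u\notin M([0,u))$, and is $\mathbb N$ if there is no such $u$. Symmetrically, $\mu x.\mathsf G(\neg d\lor M(x))$ contains $0$ iff $u\in M((u,\infty))$ for all $u<n$. So, given $\varphi_L$, the other two conjuncts of $\Phi$ say that
\begin{equation}\label{eq:past}
u\in F\bigl([0,u],[0,u+1]\bigr)\cap F\bigl([u,\infty),[u+1,\infty)\bigr)\qquad\text{for all }u<n.
\end{equation}

\emph{From an instance to a rotation.} Suppose that an instance of $\Phi$ is satisfied. By monotonicity, if a position lies in both $\hat c(Z)$ and $\hat c(Z')$, then $Z\cap Z'\ne\emptyset$; the same holds for $\hat e$. Say that $v$ \emph{points to} $u$ if $v\in\hat e([0,u])\cap\hat e([u,\infty))$. Then each position points to at most one $u$.

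By~\eqref{eq:past} and the intersection property of $\hat c$, for each $u<n$ there is $g(u)<n$ that points to $u$ and satisfies $a_{g(u)}=b_u$. Moreover, if $u<n-1$ and $g(u)<n-1$, then $g(u)+1$ points to $u+1$. The map $g$ is injective, so it permutes $[0,n)$. Consequently $g(u+1)=g(u)+1$ whenever $u,g(u)<n-1$. Such a permutation is a cyclic shift, so the word is a rotation.

\emph{From a rotation to an instance.} Given a rotation in $L$ with shift $g$, take $\bigvee_{u<n}\mathsf Y^u(\mathsf Z\bot\land\mathsf X^{g(u)}X_1)$ as the context for $c$, and the same context with $g^{-1}$ for $e$. At $u<n$, $\hat c(Z)$ then says $g(u)\in Z$, and $\hat e(Z)$ says $g^{-1}(u)\in Z$. Thus~\eqref{eq:past} holds.

Hence $\dn\Phi$ is a law iff the machine does not halt.
\end{proof}

\section{Concluding remarks}

Walukiewicz's theorem shows that Kozen's principles derive each valid formula. Theorem~\ref{thm:main} shows that, together with locality, they also derive each general law about contexts. In particular, for finitely many actions, any strengthening of Kozen's context-recording rule that can be written as a sound schematic rule is derivable in $\KozC$. Our proof uses Walukiewicz's theorem, so it does not bear on the question, recalled in~\cite{Tamura26}, of proving completeness without disjunctive normal forms. We leave two further questions.
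\begin{enumerate}
\item \emph{Variables for binders.} Does uniform completeness extend to variables of higher type, which take contexts as arguments?
\item \emph{Other classes of frames.} The rewiring construction preserves functionality of actions, but does not control predecessors, and Theorem~\ref{thm:past} shows that some restriction is necessary. For which extensions of $\Koz$ does $(\mathrm{Loc})$ axiomatise the laws?
\end{enumerate}

\end{document}
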